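\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\m{{\mathfrak m}}
\def\A{{\mathcal A}}
\def\II{{\mathrm{II}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\title[Optimal transportation on matrix groups and Grassmannians]{Optimal transportation on matrix groups and Grassmannians for the Euclidean quadratic cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $M$ be one of the groups $SO(n)$, $U(n)$, $Sp(n)$, a Grassmannian, or a product of such spaces, embedded in a space of matrices. Let $\mu,\nu$ be probability measures with continuous positive densities on $M$. For the quadratic cost of the ambient space, optimal plans may split mass and need not be unique. We prove that the Kantorovich potentials are nevertheless $C^{1,\alpha}$, and that their contact set contains the graph of a canonical bi-H\"older homeomorphism $T$ with explicit bounds on its volume distortion. This carries the theorem of Gangbo and McCann on convex hypersurfaces over to submanifolds of arbitrarily large codimension. The map $T$ is the only possible solution of the Monge problem. When it is a solution and the densities are smooth, it is a smooth diffeomorphism. We give explicit conditions under which this happens. Among isospectral manifolds of symmetric matrices, only the Grassmannians have potentials which are always $C^1$.
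\end{abstract}

\maketitle

We equip the real $n\times n$ matrices with the scalar product $\ps ab=\tr(a^Tb)$. The associated norm is $|\cdot|$, while $\|\cdot\|$ is the operator norm. Let $\A$ be a linear space of matrices such that
$$ab^Ta\in\A\quad\hbox{for all } a,b\in\A .$$
Except in Theorem \ref{iso}, $M$ denotes a connected component of $\A\cap O(n)$, of dimension $d\geq1$. Viewing complex and quaternionic matrices as real ones, we obtain in this way:
\begin{itemize}
\item the groups $SO(k)$, $U(k)$, $Sp(k)$, when $\A$ is a full matrix algebra;
\item all real, complex and quaternionic Grassmannians, when $\A$ consists of the Hermitian matrices (a subspace is identified with the reflection in it);
\item the spaces $U(k)/O(k)$ and $SO(2k)/U(k)$, when $\A$ consists of the complex symmetric or of the real skew-symmetric matrices;
\item the round spheres, when $\A$ is spanned by anticommuting symmetric involutions;
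\item all products of such spaces, by taking block diagonal matrices.
\end{itemize}
These are symmetric submanifolds in the sense of Ferus \cite{F}.

Let $\mu=f\vol$ and $\nu=g\vol$ be probability measures on $M$, with $f,g$ continuous and positive, and let $c_2(x,y)=\frac12|x-y|^2$. The Kantorovich problem is
$$T_0:=\min_\gamma\int_{M\times M}c_2\,d\gamma ,$$
where $\gamma$ has marginals $\mu$ and $\nu$. Its dual (see \cite{V}) has a solution $(\varphi,\psi)$ with
$$\varphi(x)=\min_{y\in M}\bigl(c_2(x,y)-\psi(y)\bigr),\qquad \psi(y)=\min_{x\in M}\bigl(c_2(x,y)-\varphi(x)\bigr).$$
A plan is optimal exactly when it is carried by the contact set
$$\Gamma:=\{(x,y)\in M\times M:\ \varphi(x)+\psi(y)=c_2(x,y)\}.$$
By \cite{P}, the solutions of the Monge problem are the maps $\tau$ with $\tau_\#\mu=\nu$ and $(x,\tau(x))\in\Gamma$ almost everywhere. We ask how regular $\varphi$ is, when such a map exists, and how regular this map is.

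For boundaries of smooth strictly convex domains, Gangbo and McCann \cite{GMC} discovered that the potentials are $C^1$ and that the optimal plan lies on two graphs, one of which is that of a homeomorphism. On spheres, McCann and Sosio \cite{MS} added H\"older estimates away from the pairs with orthogonal normals. Existence of a Monge solution was obtained by Kitagawa and Warren \cite{KW} on spheres, and by Jeong and Kitagawa \cite{JK} on $C^1$ convex hypersurfaces, under smallness assumptions. Humbert and Molinet \cite{HM}, whose paper is our starting point, deduced it from the $C^1$ regularity of $\varphi$ and of
$$\varphi^\Box(y):=\sup_x\bigl(c_2(x,y)-\varphi(x)\bigr).$$
Their hypothesis also forces $\varphi^{\Box\Box}=\varphi$.

These works concern codimension one. The arguments of \cite{GMC,HM} rest on the fact that a normal line meets a strictly convex hypersurface at most twice. We know of no counterpart in higher codimension, where a normal space may meet $M$ along whole submanifolds. Moreover, the mixed Hessian of $c_2$ degenerates, and the condition of Ma, Trudinger and Wang \cite{MTW} holds in general only in its weak form and on part of $M\times M$. Global regularity under the weak condition is known for the squared geodesic distance, see \cite{FKM2} for products of spheres and the recent preprint \cite{O}. That cost is twisted, so mass never splits.

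We need one definition. The \emph{angles} of $(x,y)\in M\times M$ are the arguments $\theta_1,\dots,\theta_n\in[-\pi,\pi]$ of the eigenvalues of $x^Ty$. The pair is \emph{acute} if $|\theta_j|\leq\pi/2$ for all $j$. We set
$$\lambda:=\min\Bigl(\frac{\min f}{\max g},\frac{\min g}{\max f}\Bigr).$$

\begin{theorem}\label{main}
For all continuous positive densities $f,g$, the following holds.
\begin{enumerate}
\item $\varphi$ and $\psi$ are $C^{1,\alpha}$, where $\alpha>0$ depends only on $d$ and $\lambda$.
\item No pair of $\Gamma$ has an angle equal to $\pm\pi/2$.
\item The acute pairs of $\Gamma$ form the graph of a homeomorphism $T:M\to M$. Both $T$ and $T^{-1}$ are $C^\alpha$, and for every Borel set $A$,
$$\frac{\min f}{\max g}\,\vol(A)\leq\vol(T(A))\leq\frac{\max f}{\min g}\,\vol(A).$$
\item For any $(x,y)\in\Gamma$, one obtains $x^TT(x)$ from $x^Ty$ by reflecting the eigenvalues of negative real part across the imaginary axis.
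\end{enumerate}
\end{theorem}

The volume bounds are those that $T$ would satisfy if it pushed $\mu$ forward to $\nu$. In general it does not, for instance when $\mu$ and $\nu$ are concentrated near two points forming a non-acute pair. Our second result says that the Monge problem reduces to this question.

\begin{theorem}\label{monge}
The three properties below are equivalent:
\begin{enumerate}
\item the Monge problem has a solution;
\item $T_\#\mu=\nu$;
\item there is only one optimal plan, and it is carried by the graph of $T$.
\end{enumerate}
When they hold and $f,g$ are $C^\infty$, the map $T$ is a $C^\infty$ diffeomorphism. They hold in each of the following cases:
\begin{enumerate}
\item[(a)] $M$ is Einstein with constant $\kappa>0$, the densities are $C^1$, and
$$\sup_M\|\nabla\log f\|+\sup_M\|\nabla\log g\|<\kappa\arcsin(2/\pi);$$
\item[(b)] $T_0\leq c_M\min f$, where $c_M>0$ depends only on $M$;
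\item[(c)] $\varphi^{\Box\Box}=\varphi$.
\end{enumerate}
\end{theorem}

On the unit sphere $S^d$, the threshold in (a) is about $0.69\,(d-1)$, against $0.27\,(d-1)$ in \cite{KW}. On every power of $SO(k)$ with $k\geq3$, one has $\kappa=(k-2)/4$. Since (a) involves the operator norm, it does not deteriorate with the number of factors. For example, consider Wilson's measure on a box of ${\mathbb Z}^m$, whose density is proportional to $\exp(k\beta\sum_P\tr x_P)$, where $x_P$ is the holonomy around the plaquette $P$. If $12(m-1)k|\beta|\leq k-2$, it is the image of the Haar measure under a smooth optimal diffeomorphism, whatever the size of the box.

When the Monge problem has no solution, an optimal plan $\gamma$ is a graph over neither factor. There are then bounded functions $a,b\neq0$ whose conditional expectations, given $x$ and $y$ respectively, vanish. On $M\times M$, the plans $(1+\varepsilon\, a\otimes b)\,\gamma\otimes\gamma$ are all optimal between $\mu\otimes\mu$ and $\nu\otimes\nu$ for small $\varepsilon$. Thus the uniqueness statement of \cite{GMC} does not extend to our setting.

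Finally, homogeneity of the embedding is not enough for Theorem \ref{main}.

\begin{theorem}\label{iso}
Let $M$ be the manifold of real symmetric matrices with prescribed eigenvalues, not all equal. Then $\varphi$ is $C^1$ for all smooth positive densities if and only if there are exactly two distinct eigenvalues, that is, if and only if $M$ is a Grassmannian.
\end{theorem}

The proof of Theorem \ref{main} relies on three observations.
\begin{enumerate}
\item At a pair of $\Gamma$ with a right angle, the derivative of the cost along some Killing field is extremal. Near this extremal level, continuity of the densities makes the plan almost invariant under the flow. Cyclical monotonicity forbids such an invariance at third order.
\item At any pair of $\Gamma$, the Hessians of the potentials satisfy, up to a reflection, the same inequality as at an acute pair. A mass balance then bounds the Jacobian of $T$, without any information on how much mass its graph carries.
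\item Operator monotonicity of the square root gives a convexity property on the acute pairs. Together with the Jacobian bound, it yields a quasi-triangle inequality for $c_2-\varphi-\psi$, which implies the H\"older estimate.
\end{enumerate}
They are the content of Propositions \ref{fold}, \ref{volume} and \ref{triangle}. Only the first uses the continuity of $f$ and $g$. We do not know whether the potentials remain $C^{1,\alpha}$ for densities which are merely bounded away from $0$ and $\infty$.

\section{Proof of Theorem \ref{main}}

\subsection{Notations and Preliminaries}
Let $x\in M$. The space $x^T\A$ contains $I$ and is stable under $(a,b)\mapsto ab^Ta$. It is therefore stable under transposition, under $(a,b,c)\mapsto abc+cba$, and under powers. Let $\m_x$ be the set of its skew-symmetric elements. The power series of $\exp$ and $\log$ show that $M$ is a totally geodesic submanifold of $O(n)$, with
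$$T_xM=x\,\m_x,\qquad M=x\exp(\m_x).$$
For $\xi\in\m_x$, the maps
\begin{equation}\label{transv}
R_hz=xe^{h\xi/2}x^T\,z\,e^{h\xi/2}
\end{equation}
form a one-parameter group of linear isometries preserving $M$. They are the transvections along the geodesic $xe^{h\xi}$, so they induce the parallel transport along it.

Let $\eta\in\m_x$ have eigenvalues $i\theta_j$, and let $\chi$ be an odd real function. The matrix with the same eigenvectors and with eigenvalues $i\chi(\theta_j)$ is an odd real polynomial in $\eta$, so it belongs to $\m_x$. We use this without further comment. In particular, any $y\in M$ can be written $xe^\eta$ with $\eta\in\m_x$ and $|\theta_j|\leq\pi$. We then put
$$\theta^+=\arcsin(\sin\theta),$$
and we denote by $\eta^+\in\m_x$ the matrix with eigenvalues $i\theta_j^+$. Note that
\begin{equation}\label{chord}
|e^{i\theta^+}-e^{i\theta}|=\cos\theta^+-\cos\theta .
\end{equation}

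Let $S(x,y)$ and $P(x,y)$ be the symmetric and skew-symmetric parts of $x^Ty$. They commute, $S^2=I+P^2$, and the pair is acute if and only if $S\geq0$. This condition is symmetric in $x$ and $y$. The matrix $P(x,y)$ lies in
$$B_x:=\{p\in\m_x:\ \|p\|\leq1\},$$
and $xP(x,y)$ is the orthogonal projection of $y$ on $T_xM$. For $p\in B_x$, we set
$$E_x(p)=x\bigl(p+(I+p^2)^{1/2}\bigr)\in M.$$
This is the only $y$ such that $(x,y)$ is acute and $P(x,y)=p$. It depends smoothly on $(x,p)$ as long as $\|p\|<1$.

The next lemma is a global form of the non-negative cross-curvature condition of Kim and McCann \cite{KM}, together with a comparison between the different solutions $y$ of $P(x,y)=p$.

\begin{lemma}\label{convex}
Let $x,z\in M$. The function $p\mapsto\ps{z-x}{E_x(p)}$ is convex on $B_x$, and
$$\ps{z-x}{E_x(P(x,y))}\leq\ps{z-x}{y}\quad\hbox{for all }y\in M.$$
\end{lemma}

\begin{proof}
Let $w$ be a convex combination of points of $M$. Write $x^Tw=H+p$, with $H$ symmetric and $p\in B_x$. Since $\|H+p\|\leq1$,
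$$H^2-p^2=\tfrac12\bigl((H+p)^T(H+p)+(H+p)(H+p)^T\bigr)\leq I.$$
The square root is operator monotone, so $H\leq(H^2)^{1/2}\leq(I+p^2)^{1/2}$. Hence $E_x(p)-w=xN$ with $N$ symmetric and non-negative, and
$$\ps{z-x}{E_x(p)-w}=\tr\bigl((z^Tx-I)N\bigr)\leq0.$$
The two assertions follow by taking $w=(1-t)E_x(p_0)+tE_x(p_1)$ and $w=y$.
\end{proof}

On $M\times M$ we have $c_2(x,y)=n-\ps xy$. We work with $u=n/2-\varphi$, $v=n/2-\psi$ and
$$D(x,y):=u(x)+v(y)-\ps xy\geq0 ,$$
so that $\Gamma=\{D=0\}$. The functions $u,v$ are Lipschitz and semiconvex, with constants depending only on $M$. If $(x,y)\in\Gamma$, then $xP(x,y)$ is a subgradient of $u$ at $x$. Since
$$D(x,y)=\max_{z\in M}\bigl(\ps{z-x}{y}+u(x)-u(z)\bigr),$$
Lemma \ref{convex} shows that
\begin{equation}\label{Dconvex}
p\mapsto D(x,E_x(p))\ \hbox{ is convex},\qquad D\bigl(x,E_x(P(x,y))\bigr)\leq D(x,y).
\end{equation}

Let $\Gamma^+$ be the compact set of acute pairs of $\Gamma$. For $A\subset M$, let $\Gamma^+(A)$ be the set of $y$ such that $(x,y)\in\Gamma^+$ for some $x\in A$. By \eqref{Dconvex}, $\Gamma^+(x)$ is never empty. Where $u$ is differentiable, it consists of the single point
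\begin{equation}\label{defT}
T(x):=E_x\bigl(x^T\nabla u(x)\bigr).
\end{equation}
All this remains true when the two variables are exchanged, and we write $T^*(y)=E_y(y^T\nabla v(y))$. From now on, $\gamma$ is a fixed optimal plan.

\subsection{Properties of $\Gamma$}

\begin{proposition}\label{fold} {\em (Absence of right angles)}
For all $(x,y)\in\Gamma$, one has $\|P(x,y)\|<1$. Equivalently, $S(x,y)$ is invertible.
\end{proposition}

\begin{proof}
Suppose that $(x_0,y_0)\in\Gamma$ and that $p_0=P(x_0,y_0)$ has norm $1$. Let $\Pi$ be the orthogonal projection on $\ker(I+p_0^2)$ and $r\geq2$ its rank. Then $\xi=p_0\Pi$ belongs to $\m_{x_0}$ and $\xi^2=-\Pi$. Let $R_h$ be the group \eqref{transv} defined by $x_0$ and $\xi$. Below, $h>0$ is small and the constants do not depend on it.

\medskip
\noindent\emph{Step 1: a three-point inequality.}
For $(x,y)\in M\times M$, let $F(s)=\ps{R_sx}{y}$. Since $|\tr(\xi O)|\leq r$ for every orthogonal $O$, we have $|F'|\leq r$. Set
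$$e(x,y)=r-F'(0)\geq0.$$
Then $e(x_0,y_0)=r-\ps{\xi}{p_0}=0$. The function $F$ is a trigonometric polynomial with frequencies $0,\frac12,1$ and with uniformly bounded coefficients. From $r-F'\geq0$ we get $|F''(0)|\leq C\sqrt e$. Separating the frequencies, we also get
$$-F'''(0)=\tfrac14F'(0)+\tfrac38\bigl(F'(0)+F'(2\pi)\bigr)\geq\tfrac12-\tfrac58e .$$
Hence there are $\varepsilon\in(0,1)$ and $C_1>0$ such that $e(x,y)\leq\varepsilon h^2$ implies
\begin{gather}
rh-F(h)+F(0)\leq C_1h^3,\label{taylor1}\\
2F(h)+F(-2h)-3F(0)=3F''(0)h^2-F'''(0)h^3+O(h^4)\geq h^3/5 .\label{taylor2}
\end{gather}
For $(x,y)\in\Gamma$, the definition of $D$ gives
\begin{multline*}
D(R_hx,R_hy)+D(R_{-h}x,R_{-h}y)=2F(h)+F(-2h)-3F(0)\\
+D(R_hx,y)+D(x,R_{-h}y)+D(R_{-h}x,R_hy).
\end{multline*}
By \eqref{taylor2}, the set $\Gamma\cap\{e\leq\varepsilon h^2\}$ is thus the union of its two subsets
$$Z_\pm=\Gamma\cap\{e\leq\varepsilon h^2\}\cap\{(x,y):\ D(R_{\pm h}x,R_{\pm h}y)\geq h^3/10\}.$$

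\medskip
\noindent\emph{Step 2: comparison of $\gamma$ with its translate.}
This step is a quantitative variant of the comparison principle for Kantorovich potentials (compare \cite{JKT}). Put
$$a(x)=rh-u(R_hx)+u(x),\qquad b(y)=rh+v(R_hy)-v(y).$$
The bound $|F'|\leq r$ gives $a\geq0$, and for all $x,y$,
$$b(y)-a(x)=D(R_hx,R_hy)-D(x,y).$$
Thus $a\leq b$ on the support of $\gamma$, and $a\geq b$ on the support of $\tilde\gamma=(R_{-h}\times R_{-h})_\#\gamma$.

The marginals of $\tilde\gamma$ have densities $f\circ R_h$ and $g\circ R_h$. By continuity, $f\circ R_h\geq(1-\omega)f$ and $(1-\omega)\,g\circ R_h\leq g$, where $\omega=\omega(h)\to0$ as $h\to0$. With the non-increasing function $\Phi(t)=\max(C_1+1-t/h^3,0)$, we obtain
$$(1-\omega)\int\Phi(a)\,d\mu\leq\int\Phi(a)\,d\tilde\gamma\leq\int\Phi(b)\,d\tilde\gamma\leq\frac1{1-\omega}\int\Phi(b)\,d\nu .$$
Therefore
$$\int\bigl(\Phi(a(x))-\Phi(b(y))\bigr)\,d\gamma\leq2\omega\int\Phi(a)\,d\mu .$$
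The integrand on the left is non-negative. On $\Gamma$ we have $u(R_hx)-u(x)\geq F(h)-F(0)$, so \eqref{taylor1} yields
\begin{equation}\label{asmall}
a(x)\leq C_1h^3\quad\hbox{on }\Gamma\cap\{e\leq\varepsilon h^2\}.
\end{equation}
The integrand is therefore at least $1/10$ on $Z_+$. Setting $A_h=\{a\leq(C_1+1)h^3\}$, we conclude that
\begin{equation}\label{Zplus}
\gamma(Z_+)\leq C\omega\vol(A_h).
\end{equation}

\medskip
\noindent\emph{Step 3: conclusion.}
Let $\rho(t)=\gamma(\{e\leq t\})$. If $(x,y)\in\Gamma$ and $u$ is differentiable at $x$, then $e(x,y)$ equals
$$\bar e(x):=r-\frac{d}{ds}\Big|_{s=0}u(R_sx).$$
Hence $\bar e\geq0$ and $\rho(t)=\mu(\{\bar e\leq t\})$. For almost every $x$ we have $a(x)=\int_0^h\bar e(R_sx)\,ds$. Let $C_2=2(C_1+1)$. For almost every $x\in A_h$, the inequality $\bar e(R_sx)\leq C_2h^2$ then holds for at least half of the $s\in[0,h]$. Since $R_s$ preserves the volume, Fubini's theorem gives
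\begin{equation}\label{Ah}
\vol(A_h)\leq2\vol(\{\bar e\leq C_2h^2\})\leq C\rho(C_2h^2).
\end{equation}
With \eqref{Zplus}, this shows that $\gamma(Z_+)\leq o(1)\,\rho(C_2h^2)$.

Exchanging $(x,u,\mu,R_s)$ with $(y,v,\nu,R_{-s})$ leaves $F$, $e$ and $\rho$ unchanged, and gives the same bound for $Z_-$. By Step 1,
$$\rho(\varepsilon h^2)\leq o(1)\,\rho(C_2h^2)\quad\hbox{as }h\to0 .$$
By iteration, $\rho(t)=O(t^k)$ for every $k$. On the other hand, $a(x_0)\leq C_1h^3$ by \eqref{asmall}, and $a$ is Lipschitz uniformly in $h$. So $A_h$ contains a ball of radius $ch^3$, and \eqref{Ah} gives $\rho(C_2h^2)\geq c'h^{3d}$ with $c'>0$. This is a contradiction.
\end{proof}

\subsection{Properties of $\Gamma^+$}
By Alexandrov's theorem (see \cite[Chapter 14]{V}), there is a Borel set $M_u$ of full measure at whose points $u$ has a second order expansion and its subdifferential has the corresponding first order expansion. We define $M_v$ likewise.

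Let $(x,y)\in\Gamma\cap(M_u\times M_v)$, and write $y=xe^\eta$. We identify $\m_x$ with $T_xM$ by $\xi\mapsto x\xi$, and with $T_yM$ by $\zeta\mapsto xe^{\eta/2}\zeta e^{\eta/2}$. The Hessians of $u$ at $x$ and of $v$ at $y$ become symmetric operators $U,V$ on $\m_x$.

Let $k$ be a real function with $k(\theta,\theta')=k(\theta',\theta)=k(-\theta,-\theta')$. In a unitary basis diagonalizing $\eta$, let $[k]$ be the operator which multiplies the $(j,l)$ entry of a matrix by $k(\theta_j,\theta_l)$. By interpolation, $[k]$ is a real combination of the maps $\xi\mapsto\eta^a\xi\eta^b+\eta^b\xi\eta^a$ with $a+b$ even. It therefore preserves $\m_x$. We call its restriction to $\m_x$ a \emph{multiplier}. Multipliers are symmetric, they commute, and $[k]\geq0$ if $k\geq0$. We set
$$K=\Bigl[\cos\frac{\theta+\theta'}2\Bigr],\qquad L=\Bigl[\frac{\cos\theta+\cos\theta'}2\Bigr].$$
We define $K^+,L^+$ in the same way, with $\theta^+,\theta'^+$ in place of $\theta,\theta'$. By Proposition \ref{fold}, $K^+$ is positive definite.

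\begin{lemma}\label{hess}
For $(x,y)\in\Gamma\cap(M_u\times M_v)$, the operators $U+L^+$ and $V+L^+$ are positive definite and
\begin{equation}\label{detineq}
\det(U+L^+)\,\det(V+L^+)\geq(\det K^+)^2 .
\end{equation}
Moreover, for every multiplier $H\geq0$,
\begin{equation}\label{trineq}
\tr\bigl(H(U+V)\bigr)\geq2\tr\bigl(H(K^+-L^+)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Consider the geodesics $xe^{s\xi}$ and $xe^{\eta/2}e^{s\zeta}e^{\eta/2}$. At $s=0$, the second derivative of their scalar product is
\begin{equation}\label{second}
\tr(\xi^2e^\eta)+\tr(\zeta^2e^\eta)+2\ps{\xi}{e^{\eta/2}\zeta e^{\eta/2}}=-\ps{L\xi}\xi-\ps{L\zeta}\zeta+2\ps\xi{K\zeta}.
\end{equation}
Since $D$ is minimal at $(x,y)$,
$$\ps{(U+L)\xi}\xi+\ps{(V+L)\zeta}\zeta\geq2\ps\xi{K\zeta}.$$
Choose a multiplier $\sigma$ with $\sigma^2=\mathrm{Id}$ and $\sigma K=[\,|\cos\frac{\theta+\theta'}2|\,]$. We have $|\cos\frac{\theta+\theta'}2|=\frac12|e^{i\theta}+e^{-i\theta'}|$. The triangle inequality and \eqref{chord} thus give
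$$-(L^+-L)\leq K^+-\sigma K\leq L^+-L .$$
These operators have a common orthonormal eigenbasis, so
$$\ps{(L^+-L)\xi}\xi+\ps{(L^+-L)\zeta}\zeta\geq2\ps\xi{(K^+-\sigma K)\zeta}.$$
We add this to the inequality coming from the minimality of $D$, written for $(\xi,\sigma\zeta)$. This yields
$$\ps{(U+L^+)\xi}\xi+\ps{\sigma(V+L^+)\sigma\zeta}\zeta\geq2\ps\xi{K^+\zeta}\quad\hbox{for all }\xi,\zeta\in\m_x.$$
As $K^+$ is invertible, both forms on the left are definite, and
$$U+L^+\geq K^+\sigma(V+L^+)^{-1}\sigma K^+ .$$
This proves \eqref{detineq}. Taking $\zeta=\xi$ gives $U+\sigma V\sigma\geq2(K^+-L^+)$, and \eqref{trineq} follows because $H$ commutes with $\sigma$.
\end{proof}

\begin{proposition}\label{volume} {\em (Volume distortion)}
For every compact set $A\subset M$,
$$\vol(\Gamma^+(A))\geq\frac{\min f}{\max g}\,\vol(A).$$
The symmetric inequality holds when the two variables are exchanged.
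\end{proposition}

\begin{proof}
Each point of $\Gamma^+(z)$ is of the form $E_z(p)$, where $zp$ is a subgradient of $u$ at $z$. By Proposition \ref{fold}, the multivalued map $\Gamma^+$ is therefore differentiable at every $x\in M_u$. This means that, in charts, all points of $\Gamma^+(z)$ equal $T(x)+dT_x(z-x)+o(|z-x|)$. Let $J(x)=|\det dT_x|$, and define $J^*$ on $M_v$ in the same way. The area formula applies to $T$ on $M_u$ and to $T^*$ on $M_v$, since these sets are countable unions of pieces on which the maps are Lipschitz.

Let $(x,y)\in\Gamma\cap(M_u\times M_v)$, with $y=xe^\eta$. Then $T(x)=xe^{\eta^+}$ and $T^*(y)=ye^{-\eta^+}$. We differentiate the identity $\nabla u(z)=zP(z,T(z))$ at $x$. Formula \eqref{second}, written for the pair $(x,T(x))$, gives $U=-L^++K^+dT_x$. The same computation applies at $y$, because conjugation by $e^{\eta/2}$ commutes with multipliers. Hence
$$J(x)=\frac{\det(U+L^+)}{\det K^+},\qquad J^*(y)=\frac{\det(V+L^+)}{\det K^+}.$$
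If moreover $(x,y)\in\Gamma^+$, then $dT_x$ and $dT^*_y$ are inverse to each other. With \eqref{detineq}, we obtain
\begin{equation}\label{JJ}
J(x)J^*(y)\geq1\ \hbox{ on }\Gamma\cap(M_u\times M_v),\quad\hbox{with equality on }\Gamma^+ .
\end{equation}

Let $\lambda_1=\min f/\max g$, and consider
$$X=\{x\in M_u:\ J(x)<\lambda_1\},\qquad Y=\{y\in M_v:\ J^*(y)>1/\lambda_1\}.$$
The plan $\gamma$ is concentrated on $\Gamma\cap(M_u\times M_v)$. By \eqref{JJ}, it sends all the mass of $X$ into $Y$, so $\mu(X)\leq\nu(Y)$.

A point $x\in M_u$ has at most one preimage under $T^*$ in $Y$, namely $T(x)$. If it has one, the equality case of \eqref{JJ} shows that $x\in X$. The area formula thus gives $\int_YJ^*\leq\vol(X)$. If $\vol(Y)>0$, we get $\vol(Y)<\lambda_1\vol(X)$, hence $\nu(Y)<\mu(X)$, which is absurd. So $Y$ is negligible, and then so is $X$.

We have shown that $J\geq\lambda_1$ almost everywhere. A point of $M_v$ has at most one preimage under $T$, so the area formula gives $\vol(\Gamma^+(A))\geq\int_AJ\geq\lambda_1\vol(A)$.
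\end{proof}

\subsection{Properties of $D$}
We now compare a section of $u$ with the dual section of $v$. This idea goes back to Caffarelli \cite{C}. The coordinates in which the sections are convex are those of \cite{FKM1}.

\begin{proposition}\label{triangle} {\em (Quasi-triangle inequality)}
There are $C_0\geq2$ and $h_1>0$ with the following property. If $(x_0,y_0)\in\Gamma^+$ and $0<h\leq h_1$, then for all $x,y\in M$,
$$D(x,y_0)\leq h\ \hbox{ and }\ D(x_0,y)\leq h\quad\Longrightarrow\quad D(x,y)\leq C_0h .$$
\end{proposition}

\begin{proof}
Let $k=2(d+1)$. By Proposition \ref{fold} and compactness, we can choose $h_1$ so that $S$ is invertible on $\{D\leq kh_1\}$. Write $X=E_{y_0}$ and $Y=E_{x_0}$. For $0<t\leq kh_1$, set
$$Q_t=\{q\in B_{y_0}:\ D(X(q),y_0)\leq t\},\qquad Q_t^*=\{p\in B_{x_0}:\ D(x_0,Y(p))\leq t\}.$$
By \eqref{Dconvex}, these are convex bodies contained in the interiors of $B_{y_0}$ and $B_{x_0}$. They are sublevel sets of convex functions with minimum $0$, so $\vol(Q^*_{kh})\leq k^d\vol(Q_h^*)$. By compactness, there is $\Theta$, independent of $(x_0,y_0)$, such that every value of the Jacobian of $X$ on $Q_{kh_1}$ is within a factor $\Theta$ of every value of the Jacobian of $Y$ on $Q^*_{kh_1}$.

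The statement is symmetric, so we may assume that $\vol(Q_h)\geq\vol(Q_h^*)$. We must bound from below the quantity
$$\delta(x,y):=\ps{x-x_0}{y-y_0}=D(x,y_0)+D(x_0,y)-D(x,y).$$
By Lemma \ref{convex}, $\delta(X(q),y)$ is convex in $q$, and $\delta(x,Y(p))$ is convex in $p$.

\medskip
\noindent\emph{Step 1: a lower bound on a set of definite size.}
Let $\bar q$ be the barycenter of $Q_h$ and $Q'=\frac12(\bar q+Q_h)$. Take $q'\in Q'$ and $y'\in\Gamma^+(X(q'))$. The function
$$G(q)=h+D(X(q),y')-D(X(q),y_0)=h+D(x_0,y')-\delta(X(q),y')$$
is concave. It satisfies $G(q)\geq D(X(q),y')\geq0$ on $Q_h$, and $G(q')\leq h$. A classical property of the barycenter is that $\bar q+(\bar q-q)/d\in Q_h$ for all $q\in Q_h$. Hence
$$\max_{Q_h}G\leq(d+1)G(\bar q)\leq2(d+1)G(q')\leq kh .$$
It follows that
\begin{equation}\label{good}
D(X(q),y')\leq kh\quad\hbox{and}\quad\delta(X(q),y')\geq-kh\qquad\hbox{for all }q\in Q_h .
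\end{equation}

In particular, $S(X(q),y')$ is invertible on the connected set $Q_h$. Since it is non-negative at $q'$, it is positive on all of $Q_h$. As $x_0\in X(Q_h)$, the pair $(x_0,y')$ is acute, and $y'\in Y(Q^*_{kh})$.

We can therefore write $\Gamma^+(X(Q'))=Y(W)$ with $W\subset Q^*_{kh}$ compact. By Proposition \ref{volume},
$$\vol(W)\geq\frac{\lambda}{\Theta\,2^d}\vol(Q_h)\geq\beta\vol(Q^*_{kh}),\qquad\beta:=\frac{\lambda}{\Theta\,(2k)^d}.$$

\medskip
\noindent\emph{Step 2: a lower bound everywhere.}
Fix $q\in Q_h$. The function
$$G^*(p)=(k+1)h-\delta(X(q),Y(p))$$
is concave and non-negative on $Q^*_{kh}$. By \eqref{good}, it is at most $(2k+1)h$ on $W$. Let $p^*$ be a maximum point of $G^*$ on $Q^*_{kh}$, and let $\varepsilon=\beta/(2d)$. We have $G^*\geq\varepsilon G^*(p^*)$ on the set $\varepsilon p^*+(1-\varepsilon)Q^*_{kh}$. The complement of this set in $Q^*_{kh}$ has relative volume at most $d\varepsilon<\beta$, so the set meets $W$. Thus $G^*(p^*)\leq(2k+1)h/\varepsilon$, and
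$$\delta(X(q),Y(p))\geq-(2k+1)h/\varepsilon\quad\hbox{on }Q_h\times Q_h^* .$$

Finally, let $x,y$ be as in the statement. By \eqref{Dconvex}, $q=P(y_0,x)\in Q_h$ and $p=P(x_0,y)\in Q^*_h$. Lemma \ref{convex} gives
$$\delta(x,y)\geq\delta(X(q),y)\geq\delta(X(q),Y(p)).$$
The proposition follows with $C_0=2+(2k+1)/\varepsilon$, which depends only on $d$, $\lambda$ and $\Theta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Assertion 2) is Proposition \ref{fold}. We now prove that $u$ is $C^{1,\alpha}$.

Let $(x_0,y_0)\in\Gamma^+$, let $x_t$ be a unit speed geodesic issued from $x_0$, and set $F(t)=D(x_t,y_0)$. Put $\tau=1/(2C_0)$. Given a small $t>0$, let $s=\tau t$ and choose $y_s\in\Gamma^+(x_s)$. The function
$$\ell(t')=D(x_{t'},y_0)-D(x_{t'},y_s)=\ps{x_{t'}}{y_s-y_0}+\mathrm{const}$$
satisfies $|\ell''|\leq C$, $\ell(0)\leq0$ and $\ell(s)=F(s)$. Hence $\ell(t)\geq F(s)/\tau-Ct^2$.

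Since $D$ is Lipschitz, for $t$ small we can apply Proposition \ref{triangle} with base pair $(x_s,y_s)$ to the points $x_t$ and $y_0$. This gives
$$F(t)\leq C_0\bigl(D(x_t,y_s)+D(x_s,y_0)\bigr)=C_0\bigl(F(t)-\ell(t)+F(s)\bigr).$$
Combining the two inequalities, we find
$$\frac{F(\tau t)}{\tau t}\leq\frac{1-2\tau}{1-\tau}\,\frac{F(t)}t+Ct .$$
Choose $\alpha\in(0,1)$ with $\tau^\alpha>(1-2\tau)/(1-\tau)$. By iteration, $F(t)\leq Ct^{1+\alpha}$. In other words,
$$0\leq u(x)-u(x_0)-\ps{x-x_0}{y_0}\leq C|x-x_0|^{1+\alpha}$$
for all $x\in M$ and $(x_0,y_0)\in\Gamma^+$, with a uniform constant. As $x_0$ is arbitrary, $u$ is $C^{1,\alpha}$. The same holds for $v$.

Consequently, $\Gamma^+$ is the graph of $T$ over the first factor and of $T^*$ over the second one. So $T$ is a bijection with inverse $T^*$. Both maps are $C^\alpha$, by \eqref{defT} and Proposition \ref{fold}. The volume bounds follow from Proposition \ref{volume} and inner regularity. If $(x,y)\in\Gamma$ and $y=xe^\eta$, then $P(x,y)=x^T\nabla u(x)$. Hence $T(x)=xe^{\eta^+}$, which is assertion 4).

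It remains to remove the dependence of $\alpha$ on $\Theta$. We now know that $\Gamma^+$ is the graph of a bijection. By compactness, the sets $X(Q_{kh_1})$ and $Y(Q^*_{kh_1})$ therefore shrink to $x_0$ and $y_0$ as $h_1\to0$, uniformly in $(x_0,y_0)\in\Gamma^+$. At these two points, the differentials of $X^{-1}$ and $Y^{-1}$ are, up to isometries, the orthogonal projections $T_{x_0}M\to T_{y_0}M$ and $T_{y_0}M\to T_{x_0}M$. These are adjoint, so they have the same Jacobian. After decreasing $h_1$, we may thus take $\Theta=2$. Repeating the argument gives an exponent depending only on $d$ and $\lambda$. \qed

\section{Proof of Theorem \ref{monge}}

\subsection{Equivalence of the three properties}
Clearly 3) implies 1).

Assume 2). The graph of $T$ lies in $\Gamma$, so $T$ is optimal, and every optimal plan satisfies $\int\ps xy\,d\gamma=\int\ps x{T(x)}\,d\mu$. On $\Gamma$ we have
$$\ps x{T(x)}-\ps xy=\sum_j(\cos\theta_j^+-\cos\theta_j)\geq0,$$
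with equality only if $y=T(x)$. This proves 3).

Assume 1). Let $\tau$ be a solution and $\sigma=T^{-1}\circ\tau$. For almost every $x$, both $(x,\tau(x))$ and $(\sigma(x),\tau(x))$ lie in $\Gamma$. Denoting by $\theta_j$ the angles of the first pair, we get
$$u(\sigma(x))-u(x)=\ps{\sigma(x)-x}{\tau(x)}=\sum_j(\cos\theta_j^+-\cos\theta_j).$$
By Proposition \ref{fold} and compactness, this exceeds a fixed positive number whenever $\sigma(x)\neq x$.

By the volume bounds, $\sigma_\#\mu=(T^{-1})_\#\nu$ has the same negligible sets as $\mu$. By induction, so does $(\sigma^k)_\#\mu$ for every $k$. The identity above thus holds all along almost every orbit of $\sigma$. Since $u$ is bounded, there is $k$ such that $\sigma^{k+1}=\sigma^k$ almost everywhere. The fixed points of $\sigma$ then have full measure for $(\sigma^k)_\#\mu$, hence for $\mu$. So $\tau=T$ almost everywhere, which proves 2).

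\subsection{Smoothness of $T$}
We use the following interior result, which is the optimal transport case of \cite[Theorem 3.4]{Tr}. Let $c$ be a smooth cost on a product of mutually $c$-convex domains. Assume that it is twisted in both variables, that its mixed Hessian is invertible, and that it satisfies the weak Ma--Trudinger--Wang condition. Let $\Omega,\Omega^*$ be relatively compact subdomains, with $\Omega^*$ $c$-convex with respect to the points of $\Omega$. Let them carry $C^{1,1}$ densities bounded away from $0$ and $\infty$. Then a strictly $c$-convex potential transporting the first density onto the second is a $C^3$ elliptic solution of the associated Monge--Amp\`ere equation in $\Omega$.

Suppose that $T_\#\mu=\nu$ and that $f,g$ are smooth. Fix $x_0\in M$, and take small coordinate balls $O$ and $O^*$ around $x_0$ and $T(x_0)$ such that $S>0$ on $O\times O^*$. There, the cost $c=-\ps xy$ is twisted in both variables and has invertible mixed Hessian. In particular, all sufficiently small coordinate balls are $c$-convex.

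The function $\ps{z-x}{E_x(p)}$ is convex in $p$. It vanishes at $z=x$, and its differential in $z$ at that point is linear in $p$. Its Hessian in $z$ at $z=x$ is therefore convex in $p$, which implies the weak Ma--Trudinger--Wang condition.

Take for $\Omega^*$ a much smaller ball around $T(x_0)$, and let $\Omega=T^{-1}(\Omega^*)$. Then $T$ transports $f|_\Omega$ onto $g|_{\Omega^*}$. The potential $u$ is strictly $c$-convex on $\Omega$, because $\Gamma\cap(O\times O^*)$ lies in the graph of the injective map $T$. So $u$ is $C^3$ near $x_0$, and $C^\infty$ by the Schauder estimates. The same argument applies to $v$. Hence $T$ and $T^{-1}$ are smooth.

\subsection{Sufficient conditions}
In each of the three cases we show that $\Gamma=\Gamma^+$, which gives 3). On spheres, the next lemma and case (b) are due to Kitagawa and Warren \cite{KW}. The strategy of combining the lemma with a gradient estimate is also theirs.

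\begin{lemma}\label{nosplit}
If $\sup_M\|\nabla u\|<2/\pi$, then $\Gamma=\Gamma^+$.
\end{lemma}

\begin{proof}
Let $(x,y)\in\Gamma$, with $y=xe^\eta$, and put $z=xe^{\eta-\eta^+}$. Since $|\theta_j-\theta_j^+|\leq\pi$, relation \eqref{chord} gives
$$u(z)-u(x)\geq\ps{z-x}y=\sum_j|e^{i\theta_j^+}-e^{i\theta_j}|\geq\frac2\pi\sum_j|\theta_j-\theta_j^+| .$$
Integrating $\nabla u$ along $xe^{s(\eta-\eta^+)}$, we see that the left side is at most $\sup\|\nabla u\|\sum_j|\theta_j-\theta_j^+|$. Hence $\eta=\eta^+$.
\end{proof}

Case (a) follows from this lemma and the next estimate, since $\|\nabla u(x)\|$ is the sine of the largest angle of $(x,T(x))$. The proof does not assume that $\gamma$ is carried by a graph.

\begin{proposition}\label{gradient} {\em (Bound on the angles)}
Assume that $M$ is Einstein with constant $\kappa>0$ and that $f,g$ are $C^1$. Set $\Lambda=\sup\|\nabla\log f\|+\sup\|\nabla\log g\|$. Then all the angles of all pairs $(x,T(x))$ are at most $\Lambda/\kappa$ in absolute value.
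\end{proposition}

\begin{proof}
Let $k\geq1$ be an integer and $\chi(\theta)=\sin^{2k-1}\theta$. The map $\Psi(w)=(ww^T)^{k-1}w$ preserves each tangent space of $M$. By \eqref{transv}, it commutes with parallel transport.

Let $(x,y)\in\Gamma\cap(M_u\times M_v)$, with $y=xe^\eta$. Then $\Psi(\nabla u(x))=xZ$, where $Z\in\m_x$ has eigenvalues $i\chi(\theta_j)$. The differentials of $\Psi$ in the fibres, at $\nabla u(x)$ and at $\nabla v(y)$, are both given by the multiplier
$$H=\Bigl[\frac{\chi(\theta)-\chi(\theta')}{\sin\theta-\sin\theta'}\Bigr]\geq0,$$
where the quotient is understood as a polynomial in the two sines.

The field $\nabla u$ is continuous and of bounded variation. By semiconvexity, its covariant derivative is the sum of $U\vol$ and of a non-negative singular measure. The chain rule \cite[Theorem 3.96]{AFP} then gives $\operatorname{div}\Psi(\nabla u)\geq\tr(HU)\vol$. Integrating against $f$, we get
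$$\int\tr(HU)\,d\mu\leq-\int\ps{\nabla\log f}{\Psi(\nabla u)}\,d\mu\leq\sup\|\nabla\log f\|\int\sum_j|\chi(\theta_j)|\,d\gamma .$$
We add the analogous inequality for $v$ and use \eqref{trineq}:
\begin{equation}\label{integral}
\int2\tr\bigl(H(K^+-L^+)\bigr)\,d\gamma\leq\Lambda\int\sum_j|\chi(\theta_j^+)|\,d\gamma .
\end{equation}

For $a,b\in(-\pi/2,\pi/2)$, one has
$$2\cos\frac{a+b}2-\cos a-\cos b=(\sin a-\sin b)\tan\frac{a-b}4 .$$
Hence $2H(K^+-L^+)$ multiplies the $(j,l)$ entry by
$$\bigl(\chi(\theta_j^+)-\chi(\theta_l^+)\bigr)\tan\frac{\theta_j^+-\theta_l^+}4\ \geq\ \frac14\bigl(\chi(\theta_j^+)-\chi(\theta_l^+)\bigr)(\theta_j^+-\theta_l^+).$$
The right side corresponds to the operator $-\frac14\ad_Z\ad_{\eta^+}$. As $M$ is totally geodesic in $O(n)$, the trace of this operator on $\m_x$ is
$$\Ric(xZ,x\eta^+)=\kappa\sum_j|\chi(\theta_j^+)|\,|\theta_j^+| .$$
The $\theta_j^+$ are the angles of $(x,T(x))$, so \eqref{integral} implies
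$$\int_M\sum_j|\sin\theta_j^+|^{2k-1}\bigl(\kappa|\theta_j^+|-\Lambda\bigr)\,d\mu\leq0 .$$
Suppose that some angle exceeds a number $\theta'>\Lambda/\kappa$. This then happens on an open set, so the positive terms contribute at least $c\sin^{2k-1}\theta'$, with $c>0$ independent of $k$. The negative terms contribute at most $n\Lambda\sin^{2k-1}(\Lambda/\kappa)$ in absolute value. This is impossible for large $k$.
\end{proof}

We turn to case (b). Since $|P(x,y)|\leq|x-y|$, we have $\int|\nabla u|^2d\mu\leq2T_0$. Let $\delta=\max|\nabla u|\leq\sqrt n$ be attained at $x_0$. We may assume that $\delta>0$. Let $r=c\delta$, with $c>0$ small depending only on $M$. By semiconvexity, $u$ increases by at least $\delta r/2$ along the geodesic of length $r$ issued from $x_0$ in the direction of $\nabla u(x_0)$. As $u$ is $\delta$-Lipschitz, its values on the balls of radius $r/8$ around the two endpoints differ by at least $\delta r/4$. The Poincar\'e inequality on the ball of radius $2r$ around $x_0$ then yields
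$$\delta^{d+2}\leq C\int_M|\nabla u|^2\,d\vol\leq\frac{2CT_0}{\min f},$$
where $C$ depends only on $M$. So Lemma \ref{nosplit} applies if $c_M$ is small enough.

Finally, assume (c), and suppose that $(x,y)\in\Gamma$ is not acute. Since $\varphi^{\Box\Box}(x)=\varphi(x)$, there is $y'$ such that $x$ maximizes $c_2(\cdot,y')-\varphi$. This means that
$$u(z)-u(x)\leq\ps{z-x}{y'}\quad\hbox{for all }z\in M.$$
In particular $P(x,y')=P(x,y)$. So $S'=S(x,y')$ and $S=S(x,y)$ have the same square, and $S'\geq-(S^2)^{1/2}$.

Write $y=xe^\eta$. Let $\xi\in\m_x$ have the eigenvalue $i\sgn\theta_j$ when $|\theta_j|>\pi/2$, and $0$ otherwise. Then $\Pi=-\xi^2$ is the projection on the negative eigenspaces of $S$, so $\tr(\Pi(S'-S))\geq0$. For $z_s=xe^{s\xi}$, we get
$$D(z_s,y)=u(z_s)-u(x)-\ps{z_s-x}y\leq\ps{z_s-x}{y'-y}=(\cos s-1)\tr\bigl(\Pi(S'-S)\bigr)\leq0 .$$
Thus $(z_s,y)\in\Gamma$ for all $s$, and $P(z_s,y)=-y^T\nabla v(y)$ does not depend on $s$. But on the range of $\Pi\neq0$, its eigenvalues are $i\sin(\theta_j-s\sgn\theta_j)$. This contradiction completes the proof of Theorem \ref{monge}. \qed

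\section{Proof of Theorem \ref{iso}}

If there are two distinct eigenvalues, a translation and a dilation turn $M$ into one of the Grassmannians of the introduction, and Theorem \ref{main} applies.

Otherwise, let $x_0=\operatorname{diag}(a_1,a_2,a_3,\dots)\in M$ with $a_1>a_2>a_3$. Denote by $e_{jl}$ the elementary matrices. The vectors $\xi=e_{12}+e_{21}$ and $\zeta=e_{23}+e_{32}$ are tangent at $x_0$ and orthogonal. The second fundamental form satisfies
$$\II(\xi,\xi)=-2\,\frac{e_{11}-e_{22}}{a_1-a_2},\qquad\II(\zeta,\zeta)=-2\,\frac{e_{22}-e_{33}}{a_2-a_3},$$
so that
\begin{equation}\label{negative}
\ps{\II(\xi,\xi)}{\II(\zeta,\zeta)}<0 .
\end{equation}

We now adapt the argument of Loeper \cite{L}. Translate $M$ so that $x_0=0$, and write it near $0$ as a graph over $T_0M$. For $\varepsilon>0$ small, let
$$y_\pm=\pm\varepsilon\zeta+\tfrac12\varepsilon^2\,\II(\zeta,\zeta)+O(\varepsilon^3)$$
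be the points of this graph above $\pm\varepsilon\zeta$. Set $u_0(z)=\max_\pm\ps z{y_\pm}$. By \eqref{negative}, if $\varepsilon$ is small enough, $u_0$ is negative at the point of the graph above $s\xi$ for small $s\neq0$.

Let $\mu$ be the normalized volume. Let $\nu_0$ be its image under a Borel map which sends $z$ to a point $y_\pm$ achieving the maximum in $u_0(z)$. This map is optimal. Choose measures $\nu_k$ with smooth positive densities converging weakly to $\nu_0$. Let $\varphi_k$ be the corresponding potentials, and let $u_k=\frac12|\cdot|^2-\varphi_k$, normalized by $u_k(0)=0$. These functions are uniformly Lipschitz. Any limit point is an optimal potential for $(\mu,\nu_0)$, so it has the same gradient as $u_0$ almost everywhere. As $M$ is connected, $u_k\to u_0$ uniformly.

Suppose that all the $u_k$ are $C^1$. Since $y_++y_-$ is normal at $0$, the function $u_0+C|\cdot|^2$ has a strict local minimum at $0$ for $C$ large. So $u_k+C|\cdot|^2$ has a local minimum at some point $z_k\to0$, and $\nabla u_k(z_k)\to0$. Take $y_k$ such that $(z_k,y_k)$ lies in the contact set of $u_k$. The projection of $y_k$ on $T_{z_k}M$ is $\nabla u_k(z_k)$. A limit point $y\in M$ of $(y_k)$ is therefore orthogonal to $T_0M$, and it satisfies
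$$u_0(z)\geq\ps zy\quad\hbox{for all }z\in M.$$
Taking $z=y$ gives $|y|\leq\max|y_\pm|=O(\varepsilon)$. For $\varepsilon$ small, $y$ thus lies on the graph, which forces $y=0$. Hence $u_0\geq0$, a contradiction. So some $\varphi_k$ is not $C^1$. \qed

\end{document}
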